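# When Approximate Gradients Train Deep Declarative Networks: A Dichotomy and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an approximate backward pass through a declarative node trains over-parameterized networks on every data set. Apart from a borderline case, there are exactly two ways in which this can happen in the wide-network regime. Either the approximation is the true gradient of some other loss, or it always makes an acute angle with the error in the node's input. For every other regular approximation we construct a finite training set on which training cycles forever. When linear equality constraints are ignored, this gives two sharp thresholds on the condition number of the node's Hessian: $3+2\sqrt2$ for global convergence and $17+12\sqrt2$ for local convergence. Above the first, training can fail even if every per-example gradient has arbitrarily small relative error. Above the second, training through an optimal transport node can fail from almost every initialization.

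## 1 Introduction

The subject of this paper is learning with an inexact backward pass through an optimization problem embedded in a neural network (Amos & Kolter, 2017; Gould et al., 2021). The exact pass requires a linear solve, which is often skipped. One may ignore the constraints of the problem (Gould et al., 2022), or drop the inverse Jacobian of a fixed-point equation (Fung et al., 2022).

Gould et al. (2023) asked why and when a model still learns if the constraints are ignored. For linear constraints they showed that the result is a descent direction on average, but not in the worst case. They also cautioned that descent for the node's input need not give descent for the network's parameters. Related work obtains descent in the parameters by restricting the network. Fung et al. (2022) bound the condition number of a Gram matrix of parameter derivatives, as does the convergence theorem of Gelphman et al. (2026). Such conditions depend on the data, and they are only sufficient.

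We ask which approximations work for *all* data. The answer is a property of the backward pass alone.

| Approximate gradient | Trains all wide (lazy) networks | Trains all networks whose tangent kernel stays uniformly positive definite |
|---|---|---|
| conservative | yes | yes |
| star-monotone, not conservative | yes | no |
| active, not conservative | no | no |

The terms are defined in Section 2. The last row is the main result. It shows that the two known reasons for convergence are the only ones.

Both reasons are classical. They appear as reciprocity and passivity in circuit theory (Brayton & Moser, 1964; Chua & Green, 1975), and again in temporal-difference learning (Tsitsiklis & Van Roy, 1997; Ollivier, 2018; Agazzi & Lu, 2019). For linear fields, the converse belongs to the theory of $H$-stable matrices (Ostrowski & Schneider, 1962; Carlson, 1968). Linearization cannot give our converse, since the solution may be locally stable for every data set. The closest nonlinear results we know come from absolute stability (Seiler & Carrasco, 2020; Kharitenko & Scherer, 2022). They fix a linear system and design a nonlinearity that destabilizes it. Here the nonlinearity is given, and only the data may be chosen.

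## 2 Gradient Approximation in a Network

This section states the general results and then specializes them to linear constraints. All proofs are in the appendix. Smooth means $C^\infty$.

Consider a node $x\mapsto y(x)$ with $x\in\mathbb R^m$. We assume that $y$ depends only on $\Pi x$, where $\Pi$ is the orthogonal projection onto a subspace $T$. For constraints $Au=d$ we will have $T=\ker A$. Each allowed target is $y^\star=y(x^\star)$ for some $x^\star\in T$, and we call $\xi=\Pi x-x^\star$ the *residual*.

In place of the true gradient $g$ of the loss with respect to $x$, the backward pass returns a vector $\widehat g\in\mathbb R^m$. We assume that $\widehat g$ is a smooth function of $\xi$ that vanishes at $\xi=0$. Its *field* is the map $F:T\to T$ given by $F(\xi)=\Pi\widehat g$. Let $\mathcal F$ be the set of fields obtained from the allowed targets.

**Assumption 2.1 (regularity).** For each $F\in\mathcal F$, the eigenvalues of $DF(0)$ have positive real part, and $\inf_{\|\xi\|\ge r}\|F(\xi)\|>0$ for every $r>0$.

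This assumption is in force throughout. It says that a single example can be fitted locally and that the approximate gradient does not stall.

**Definition 2.2.** The family $\mathcal F$ is

- *conservative* if every $F\in\mathcal F$ is the gradient of a function;
- *star-monotone* if every $F\in\mathcal F$ satisfies $\xi^\top F(\xi)>0$ and $\xi^\top DF(0)\xi>0$ for all $\xi\ne0$;
- *active* if $q^\top F(q)<0$ for some $F\in\mathcal F$ and $q\in T$.

A family that is neither star-monotone nor active is borderline: adding $\epsilon\xi$ to its fields makes it star-monotone for every $\epsilon>0$.

On $N$ examples, a network is a smooth map $\theta\mapsto(x_1,\dots,x_N)\in\mathbb R^{Nm}$ with Jacobian $J(\theta)$. Stacking the approximate gradients, training is

$$\dot\theta=-J(\theta)^\top\widehat g,\qquad\text{or}\qquad\theta\leftarrow\theta-\eta J(\theta)^\top\widehat g.\tag{1}$$

By a *kernel* we mean a symmetric positive definite matrix $\Theta$ on $\mathbb R^{Nm}$ that commutes with $I_N\otimes\Pi$. If $JJ^\top=\Theta$ for all $\theta$, the stacked residuals obey the *kernel flow*

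$$\dot\xi=-\Theta\,\mathbf F(\xi),\qquad\mathbf F(\xi)=\big(F_1(\xi_1),\dots,F_N(\xi_N)\big),\qquad\xi\in T^N.\tag{2}$$

A network is *$(\delta,R)$-lazy* with kernel $\Theta$ if $\|J(\theta)J(\theta')^\top-\Theta\|\le\delta$ for all $\theta,\theta'$ within distance $R$ of the initial parameters.

The standard example is a tanh multi-layer perceptron in the neural tangent scaling. Its limiting kernel is $G\otimes I_m$, where the $N\times N$ matrix $G$ depends on the inputs. For fixed $\delta$ and $R$, it is $(\delta,R)$-lazy with probability tending to one as the width grows, and its initial outputs are bounded in probability (Jacot et al., 2018; Lee et al., 2019; Liu et al., 2020).

We start with the positive half of the dichotomy, which follows from standard Lyapunov arguments.

**Theorem 2.3.** *Let $\mathcal F$ be conservative or star-monotone. Fix any targets, any kernel $\Theta$ and any $r>0$. There are $\delta,R,\eta_0,c,C>0$ such that every $(\delta,R)$-lazy network with kernel $\Theta$ and $\|\xi(0)\|\le r$ satisfies*
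$$\|\xi(t)\|\le Ce^{-ct}.$$
*The same bound holds after $j$ steps of size $\eta\le\eta_0$, with $t=j\eta$.*

No restriction is placed on the condition number of $\Theta$. Our main result is the converse.

**Theorem 2.4.** *Let $\mathcal F$ be active and not conservative. Then there are finitely many targets and a kernel $\Theta$ with the following properties.*

*(i) The kernel flow (2) has a non-constant periodic solution.*

*(ii) For every $\delta>0$ there is a smooth $(\delta,\infty)$-lazy network with kernel $\Theta$ whose residuals, under the flow (1), converge to this cycle from an open set of initial parameters.*

The two hypotheses may hold at different points and for different targets, and each may hold by an arbitrarily small margin.

The bad kernel need not be exotic. Call $\mathcal F$ *symmetric* if it is closed under $F\mapsto\gamma F\gamma^{-1}$ for all $\gamma$ in a finite group $\Gamma$ of orthogonal maps of $T$, and only scalar matrices commute with all of $\Gamma$. Permuting the rows and columns of a transport plan is an example.

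**Proposition 2.5.** *Let $\mathcal F$ be symmetric, and fix a depth. Up to a rescaling of time, every kernel flow with $N$ examples is the restriction, to an invariant linear subspace, of a kernel flow with $N|\Gamma|$ examples whose kernel $G\otimes I_m$ is the limiting kernel of a bias-free tanh perceptron of that depth on suitable inputs. In particular, the kernel in Theorem 2.4 can be taken to be of this form.*

Outside the lazy regime only one of the two mechanisms survives. The next result adapts the spiral example of Tsitsiklis & Van Roy (1997), generalized by Brandfonbrener & Bruna (2020), to nonlinear fields.

**Proposition 2.6.** *Consider networks with outputs in $T^N$. Call a solution of the flow (1) on $[0,\infty)$ non-degenerate if $JJ^\top\succeq cI$ on $T^N$ along it, for some $c>0$. Then $\xi(t)\to0$ along all non-degenerate solutions, for all networks and targets, if and only if $\mathcal F$ is conservative.*

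### 2.1 Special Case: Linear Constraints

We now apply the dichotomy to the setting of Gould et al. (2023), with the sign of $x$ reversed for convenience. Let

$$y(x)=\operatorname{argmin}_u\ \{f(u)-x^\top u:\ Au=d\},\tag{3}$$

with loss $\frac12\|y-y^\star\|^2$ and feasible targets. Write $H=\nabla^2f(y)$ and $e=y-y^\star$. On $T=\ker A$ define the positive definite operators
$$Q=(\Pi H|_T)^{-1},\qquad S=\Pi H^{-1}|_T .$$
The optimality condition is $\Pi x=\Pi\nabla f(y)$, and ignoring the constraints replaces $Dy$ by $H^{-1}$. Hence

$$g=Qe,\qquad\widehat g=H^{-1}e,\qquad F=Se,\qquad DF(0)=SQ.\tag{4}$$

**Theorem 2.7.**

*(i) Let $f$ be smooth with $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ for some $\mu>0$. Then $\mathcal F$ is regular. If $\kappa<3+2\sqrt2\approx5.83$, it is star-monotone. So Theorem 2.3 applies, for any dimension, any number of constraints and any data.*

*(ii) For every $\kappa>3+2\sqrt2$ and $\epsilon>0$ there is a node (3) with three variables, one constraint and $I\preceq\nabla^2f\preceq\kappa I$ such that*
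$$\|\widehat g-g\|\le\epsilon\|g\|\quad\text{for all inputs and targets,}$$
*and yet $\mathcal F$ is symmetric, active and not conservative. So training cycles on some data set, as in Theorem 2.4 and Proposition 2.5.*

The failure in (ii) is caused by the approximation. With the true gradient, the total loss $\mathcal L$ satisfies $\dot{\mathcal L}=-g^\top JJ^\top g\le-c\mathcal L$ on the same networks whenever $\delta<\lambda_{\min}(\Theta)$. It therefore tends to zero from every initialization. In particular, no lower bound short of one on the cosine similarity between $g$ and $\widehat g$ certifies that training succeeds.

Close to the solution a larger condition number can be tolerated.

**Proposition 2.8.** *If $\operatorname{cond}\nabla^2f(y_b^\star)<17+12\sqrt2\approx33.97$ at every target, then $\xi=0$ is locally exponentially stable for (2), for every kernel.*

This constant is also sharp, as the optimal transport example below shows.

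## 3 Examples

### 3.1 Projection onto the Sphere

For $y=x/\|x\|$ with the squared loss, ignoring the constraint gives
$$\widehat g=y-y^\star=\nabla_x\big(\|x\|-x^\top y^\star\big).$$
So the approximation is the true gradient of a Fenchel–Young loss (Blondel et al., 2020). That loss is non-increasing along the flow (1) in any network, as long as no $x_b$ vanishes. This agrees with the good behavior reported by Gould et al. (2023). The field vanishes on a ray, so the example illustrates the conservative mechanism but lies outside Assumption 2.1.

### 3.2 Optimal Transport

Take $f(P)=\sum_{ij}P_{ij}\log P_{ij}$ over doubly stochastic $n\times n$ matrices, with positive targets $P^\star$. Up to constant factors this is entropic optimal transport with uniform marginals and cost $-x$. Ignoring the constraints gives the rule of Gould et al. (2022),
$$\widehat g=P\odot(P-P^\star).$$

**Theorem 3.1.** *These fields are regular, and the following hold.*

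*(i) For every $n\ge4$ there is a training set on which the kernel flow of a wide tanh perceptron has a cycle, and Theorem 2.4(ii) holds for its kernel. Every target can be taken to be the uniform plan.*

*(ii) If $\max_{ij}P^\star_{ij}/\min_{ij}P^\star_{ij}<17+12\sqrt2$ for every target, the solution is locally exponentially stable for every kernel.*

*(iii) For every $\kappa>17+12\sqrt2$ there is a training set of $4\times4$ targets, each with ratio $\kappa$, on which the kernel flow of a wide tanh perceptron fails to drive the loss to zero from Lebesgue-almost every initial output.*

With the true gradient the solution is locally stable for every kernel. The dichotomy also points to a remedy that costs nothing. Dropping the factor $P$ as well gives $\widehat g=P-P^\star$, the gradient of the Fenchel–Young loss of the node. This field is regular and conservative, so Theorem 2.3 and Proposition 2.6 give convergence.

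### 3.3 Fixed-Point Nodes

Let $y=\Phi(y)+x$, where $\Phi$ is a fixed smooth contraction with constant $\rho<1$. With the squared loss, Jacobian-free back-propagation returns $\widehat g=y-y^\star=e$. Since $\xi=e-(\Phi(y)-\Phi(y^\star))$,
$$\xi^\top F(\xi)\ge(1-\rho)\|e\|^2\ge\frac{1-\rho}{(1+\rho)^2}\|\xi\|^2 .$$
The family is therefore regular and star-monotone. It trains lazy networks for every $\rho<1$, however ill-conditioned the kernel. Also $DF=(I-D\Phi)^{-1}$, so the guarantee extends to all non-degenerate solutions exactly when $D\Phi$ is symmetric everywhere.

## 4 Discussion

Except in a borderline case, a regular approximate gradient trains lazy networks on all data precisely when it is conservative or star-monotone. For ignored linear constraints this replaces the descent test by sharp thresholds. For optimal transport it shows that the approximation can prevent learning.

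The negative results are worst-case statements about continuous-time training, and they do not contradict success on typical data. We give no bound on the number of examples in Theorem 2.4. Its cycle is shown to attract only after an arbitrarily small $C^1$ change to a linear network. Whether an open set of failures always exists for an exactly constant kernel remains open, although Theorem 3.1(iii) gives failure almost everywhere for optimal transport. Adaptive optimizers and trainable layers after the node are not covered.

## References

Agazzi, A. and Lu, J. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917, 2019.

Amos, B. and Kolter, J. Z. OptNet: Differentiable optimization as a layer in neural networks. *ICML*, 2017.

Bergen, A. R. and Franks, R. L. Justification of the describing function method. *SIAM J. Control*, 1971.

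Blondel, M., Martins, A., and Niculae, V. Learning with Fenchel–Young losses. *JMLR*, 2020.

Brandfonbrener, D. and Bruna, J. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

Brayton, R. K. and Moser, J. K. A theory of nonlinear networks. I. *Quart. Appl. Math.*, 1964.

Carlson, D. A new criterion for H-stability of complex matrices. *Linear Algebra Appl.*, 1968.

Chua, L. O. and Green, D. N. A qualitative analysis of the behavior of nonlinear dynamic networks: stability of autonomous networks. Memo ERL-M508, UC Berkeley, 1975.

Fung, S. W., Heaton, H., Li, Q., McKenzie, D., Osher, S., and Yin, W. JFB: Jacobian-free backpropagation for implicit networks. *AAAI*, 2022.

Gelphman, E., Verma, D., Yang, N. T., Osher, S., and Fung, S. W. On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921, 2026.

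Gould, S., Hartley, R., and Campbell, D. Deep declarative networks. *IEEE TPAMI*, 2021.

Gould, S., Campbell, D., Ben-Shabat, I., Koneputugodage, C. H., and Xu, Z. Exploiting problem structure in deep declarative networks: two case studies. arXiv:2202.12404, 2022.

Gould, S., Xu, M., Xu, Z., and Liu, Y. Towards understanding gradient approximation in equality constrained deep declarative networks. arXiv:2306.14054, 2023.

Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

Kharitenko, A. and Scherer, C. W. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

Lee, J. et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

Liu, C., Zhu, L., and Belkin, M. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.

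Ollivier, Y. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.

Ostrowski, A. and Schneider, H. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.*, 1962.

Seiler, P. and Carrasco, J. Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468, 2020.

Shub, M. *Global Stability of Dynamical Systems*. Springer, 1987.

Strang, G. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 1962.

## A Proofs and Derivations

### A.1 Proof of Theorem 2.3

We first find a smooth function $W$ on $T^N$ with compact sublevel sets such that, on each compact set and for some $c,C>0$,

$$c\|\xi\|^2\le W\le C\|\xi\|^2,\qquad\|\nabla W\|\le C\|\xi\|,\qquad\nabla W^\top\Theta\mathbf F\ge c\|\xi\|^2.\tag{5}$$

In the star-monotone case take $W=\frac12\xi^\top\Theta^{-1}\xi$. Then $\nabla W^\top\Theta\mathbf F=\sum_b\xi_b^\top F_b(\xi_b)$, and (5) follows from Definition 2.2.

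In the conservative case write $F_b=\nabla V_b$ with $V_b(0)=0$, and take $W=\sum_bV_b(\xi_b)$. By regularity, $0$ is a non-degenerate local minimum of $V_b$, and every sequence along which $\nabla V_b\to0$ converges to $0$. If $V_b(\xi)\le0$ for some $\xi\ne0$, the mountain pass theorem would give a second critical point. Hence $V_b>0$ away from $0$.

Let $a=\inf_{\|\xi\|\ge1}\|F_b\|$. Following the steepest descent curve from $\xi$ for a length $\|\xi\|-1$ shows that $V_b(\xi)\ge a(\|\xi\|-1)$, so the sublevel sets are compact. Regularity also gives $\|\mathbf F\|\ge c\|\xi\|$ on compact sets, and (5) follows.

Fix a sublevel set containing the ball of radius $r$. On it $\|\widehat g\|\le C\|\xi\|$. As long as $\theta$ stays in the ball of radius $R$, we have $\dot\xi=-\Theta\mathbf F+O(\delta\|\xi\|)$. For small $\delta\le1$, (5) then gives $\dot W\le-c'W$.

Since $\|J\|^2\le\|\Theta\|+1$, the length of the parameter path is bounded by a constant independent of $R$. Take $R$ larger than this constant. Then the path never leaves the ball.

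For discrete steps, integrating $J$ along a step gives $\xi^+-\xi=-\eta\Theta\mathbf F+O(\eta\delta\|\xi\|)$. Hence
$$W(\xi^+)\le W(\xi)-\eta(c-C\delta-C\eta)\|\xi\|^2,$$
and the same argument applies by induction. ∎

### A.2 Proof of Theorem 2.4(i)

The plan is to choose the motion first and the kernel afterwards. We let the examples run around closed curves, with many time-shifted copies of each. A kernel producing this motion exists if one complex number per frequency lies on the positive imaginary axis. We arrange this for finitely many frequencies and treat the remaining ones by a fixed-point argument. This last step is in the spirit of rigorous harmonic balance (Bergen & Franks, 1971).

For a $2\pi$-periodic function $w$ write $[w]_n=\frac1{2\pi}\int_0^{2\pi}w(t)e^{-int}dt$. A *loop* is a field $F\in\mathcal F$ together with a bounded measurable $2\pi$-periodic function $\xi$ with values in $T$. It is *admissible* if $[F(\xi)]_0=0$ and $[DF(\xi)]_0$ is invertible. The zero loop is admissible.

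The *spectrum* of a loop is the complex sequence
$$c_n=[F(\xi)]_n^*\,[\xi]_n,\qquad n\ge1 .$$
It lies in $\ell^1$ by the Cauchy–Schwarz inequality. Reversing time preserves admissibility and conjugates the spectrum.

Let $\mathcal C_K$ be the convex cone generated by the spectra of admissible loops that are trigonometric polynomials of degree at most $K$. Its elements vanish for $n>K$. Let $\mathcal C=\bigcup_K\mathcal C_K$.

**Lemma A.1 (rebalancing).** *Let $(F,\xi^0)$ be admissible and $\beta\ge\|\xi^0\|_\infty$. For every $\xi$ with $\|\xi\|_\infty\le\beta$ and $\|\xi-\xi^0\|_{L^2}$ small enough, there is a constant $\sigma\in T$ such that $\xi+\sigma$ is admissible and $\sigma=O(\|\xi-\xi^0\|_{L^2})$. It depends only on the distribution of the values of $\xi$. Both $\sigma$ and the spectrum of $\xi+\sigma$ in $\ell^1$ are Lipschitz functions of $\xi$ in the $L^2$ norm.*

*Proof.* The maps $F$ and $DF$ are Lipschitz on the ball of radius $\beta+1$. So
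$$\sigma\mapsto\sigma-[DF(\xi^0)]_0^{-1}[F(\xi+\sigma)]_0$$
has derivative $O(\|\xi-\xi^0\|_{L^2}+\|\sigma\|)$, and its value at $0$ is $O(\|\xi-\xi^0\|_{L^2})$. It is therefore a $\frac12$-contraction of a fixed small ball, and it depends on $\xi$ in a Lipschitz way. Take $\sigma$ to be its fixed point. The derivative bound shows that $[DF(\xi+\sigma)]_0$ is invertible. The claim about spectra follows from Parseval's identity and the Cauchy–Schwarz inequality. ∎

Applying the lemma to Fejér means shows that the spectrum of every admissible loop lies in the closure $\overline{\mathcal C}$.

**Lemma A.2.** *The cone $\mathcal C$ is dense in complex $\ell^1$.*

*Proof.* We use three kinds of loop, each rebalanced relative to the zero loop.

*Sinusoids.* Pick $F\in\mathcal F$. Since $DF(0)$ has positive trace, there is $u_0\in T$ with $u_0^\top DF(0)u_0>0$. The loop $\rho u_0\cos nt+\sigma$ is even, so its spectrum is real. Its only possibly non-zero entry is

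$$c_n=\tfrac14\rho^2u_0^\top DF(0)u_0+O(\rho^3).\tag{6}$$

Hence $\overline{\mathcal C}$ contains all non-negative sequences in $\ell^1$.

*One pulse.* Let $q^\top F(q)<0$, and let $I$ be an arc of small length $\epsilon$. Put $s_n=\sin^2(n\epsilon/2)/(n\epsilon/2)^2$. The loop $q\mathbf 1_I+\sigma$ has spectrum
$$c_n=\Big(\frac{\epsilon}{2\pi}\Big)^2s_n\;q^\top\big(F(q+\sigma)-F(\sigma)\big).$$
As $\epsilon\to0$ we have $\sigma\to0$. So for small $\epsilon$ all entries are non-positive and any prescribed entry is negative. The other entries can be canceled by adding a non-negative sequence. Thus $\overline{\mathcal C}$ contains all real sequences in $\ell^1$.

*Two pulses.* Now let $F$ be a field that is not a gradient. There are $p_1,p_2$ with $p_1^\top F(p_2)\ne p_2^\top F(p_1)$, since otherwise $F$ would be linear and symmetric. For $\epsilon\le|\tau|\le\pi$ consider the loop
$$p_1\mathbf 1_I+p_2\mathbf 1_{I+\tau}+\sigma .$$
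Here $\sigma$ does not depend on $\tau$. With $f_j=F(p_j+\sigma)-F(\sigma)$,
$$\operatorname{Im}c_n=\Big(\frac{\epsilon}{2\pi}\Big)^2\big(p_1^\top f_2-p_2^\top f_1\big)\,s_n\sin n\tau .$$
The middle factor is non-zero for small $\epsilon$. Subtracting the real part and using both $\tau$ and $-\tau$, we see that $\overline{\mathcal C}$ contains $\pm i(s_n\sin n\tau)_n$.

It remains to show that the sequences $(s_n\sin n\tau)_n$ span a dense subspace of real $\ell^1$. Suppose that a bounded sequence $(m_n)$ annihilates all of them. Then the function $h(\tau)=\sum_nm_ns_n\sin n\tau$ vanishes for $\epsilon\le|\tau|\le\pi$. Also $|h|\le\|m\|_\infty\sum_ns_n=O(1/\epsilon)$. Therefore
$$m_ns_n=\frac1\pi\int_{-\epsilon}^{\epsilon}h(\tau)\sin n\tau\,d\tau=O(n\epsilon).$$
Letting $\epsilon\to0$ gives $m_n=0$ for every $n$. The Hahn–Banach theorem completes the proof. ∎

Density gives no control over the signs of the highest entries of an element of $\mathcal C_K$. The next lemma lets us correct each of them at a bounded cost.

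**Lemma A.3 (wave packets).** *There are $n_0$ and $C$ with the following property. For each $\zeta\in\{-1,i\}$ and each $n>n_0$ there is $d^{(n)}\in\mathcal C_n$ such that*
$$\|d^{(n)}\|_1\le C,\qquad\operatorname{Re}\big(\bar\zeta d^{(n)}_n\big)\ge1,\qquad\operatorname{Re}\big(\bar\zeta d^{(n)}_l\big)\ge0\ \text{ for all }l>n_0 .$$

*Proof.* There are $F\in\mathcal F$, $p\in T$ and a complex vector $u$ with $\operatorname{Re}(\zeta u^*DF(p)u)>0$. For $\zeta=-1$ this follows from $q^\top F(q)=\int_0^1q^\top DF(tq)q\,dt<0$. For $\zeta=i$, choose $DF(p)$ non-symmetric and note that
$$\operatorname{Im}\big(u^*DF(p)u\big)=(\operatorname{Re}u)^\top\big(DF(p)-DF(p)^\top\big)\operatorname{Im}u .$$

Take a short rebalanced pulse of height $p$ centered at $t=0$, and then a rebalanced Fejér mean of it. This gives an even admissible trigonometric polynomial $\xi^0$, of some degree $K_0$, with $\xi^0(0)$ as close to $p$ as we wish. So we may assume that the even function
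$$b(t)=\zeta\,u^*DF(\xi^0(t))\,u$$
satisfies $\operatorname{Re}b(0)>0$.

Since $b$ is even, $\operatorname{Re}b$ and $\operatorname{Im}b$ have real Fourier coefficients. Consider the real symmetric Toeplitz matrix $([\operatorname{Re}b]_{j-l})_{0\le j,l\le L}$. Its Rayleigh quotient at the all-ones vector is a Fejér mean of $\operatorname{Re}b$ at $0$, which is positive for large $L$. So it has a real eigenvector $(a_j)$ with eigenvalue $\lambda>0$.

Shift the indices so that the support $\mathcal J$ of this eigenvector has largest element $0$, and put $a(t)=\sum_{j\in\mathcal J}a_je^{ijt}$. Since $[a\operatorname{Im}b]_j$ is real,

$$\operatorname{Re}\,[ba]_j=\lambda a_j\qquad(j\in\mathcal J).\tag{7}$$

For small $\delta>0$ and $n>K_0+L$ consider the admissible loop
$$\xi=\xi^0+\sigma+\delta w,\qquad w(t)=u\,a(t)e^{int}+\overline{u\,a(t)e^{int}} .$$
It has degree $n$. By Lemma A.1, $\sigma=O(\delta)$ uniformly in $n$. Hence, uniformly in $n$ and $t$,
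$$F(\xi)=F(\xi^0)+DF(\xi^0)(\sigma+\delta w)+O(\delta^2).$$

Fix $j\in\mathcal J$. The terms $F(\xi^0)$ and $DF(\xi^0)\sigma$, and the term coming from the conjugate half of $w$, contribute $O(1/n)$ to the coefficient at frequency $n+j$. Therefore
$$\zeta u^*[F(\xi)]_{n+j}=\delta[ba]_j+O(\delta^2+1/n),\qquad[\xi]_{n+j}=\delta a_ju .$$
By (7),
$$\operatorname{Re}(\bar\zeta c_{n+j})=\operatorname{Re}(\zeta\bar c_{n+j})=\delta^2\lambda a_j^2+O(\delta^3+\delta/n).$$

Fix $\delta$ small and then $n_0\ge K_0+L$ large, so that this is at least $\frac12\delta^2\lambda a_j^2$ for all $j\in\mathcal J$ and $n>n_0$. At every other frequency above $K_0$ the coefficient of $\xi$ vanishes, and so does the spectrum. The $\ell^1$ norm of the spectrum is bounded uniformly in $n$, because $\xi$ is. Take $d^{(n)}=2c/(\delta^2\lambda a_0^2)$, and use the larger of the constants obtained for the two values of $\zeta$. ∎

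**Lemma A.4.** *For some $K$ there is a finite list of admissible loops of degree at most $K$, with repetitions allowed, whose spectra sum to a sequence $c$ with $\operatorname{Re}c_n<0<\operatorname{Im}c_n$ for all $1\le n\le K$.*

*Proof.* Let $0<\epsilon<2^{-n_0}/(1+C)$. By Lemma A.2 there is $K>n_0$ such that, for both $\zeta\in\{-1,i\}$, the cone $\mathcal C_K$ contains a sequence $(\zeta2^{-n}+r_n)_n$ with $\|r\|_1\le\epsilon$. Add $\sum_{n_0<n\le K}|r_n|\,d^{(n)}$ to it, and call the result $c^\zeta\in\mathcal C_K$.

For $n_0<n\le K$, Lemma A.3 gives $\operatorname{Re}(\bar\zeta c^\zeta_n)\ge2^{-n}$. For $n\le n_0$ it gives $\operatorname{Re}(\bar\zeta c_n^\zeta)\ge2^{-n_0}-(1+C)\epsilon>0$.

The cone is closed under conjugation. So for large $\Lambda$ the sequence $c^{\,i}+\Lambda\operatorname{Re}c^{-1}$ lies in $\mathcal C_K$ and has the required signs. The inequalities are strict, so the weights of the loops in this combination may be made rational and then scaled to integers. ∎

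We can now build the cycle.

**Step 1: free parameters.** Start from the list in Lemma A.4. For each $n\le K$, append $k$ copies of the sinusoid $\rho_nu_0\cos nt$ from (6), where $\rho\in[0,\bar\rho]^K$ and $\bar\rho>0$ is small. Let $B$ be the length of the new list. Stack the loops into a function with values in $T^B$, and let $\mathbf F$ be the stacked field.

Let $\mathcal H$ be the set of continuous $2\pi$-periodic functions $h$ with values in $T^B$ such that $\|h\|_\infty\le\epsilon$ and $[h]_n=0$ for $|n|\le K$. Add $h\in\mathcal H$ to the stack and rebalance each component by Lemma A.1, the sinusoids relative to the zero loop. Call the result $X$. Put
$$f_n=[\mathbf F(X)]_n,\qquad c_n=f_n^*[X]_n .$$
These depend continuously on $(\rho,h)$, and $f_0=0$.

When $h=0$, the sinusoids add to $c_n$ a real number that depends only on $\rho_n$. It is zero at $\rho_n=0$ and positive at $\rho_n=\bar\rho$. Choose $k$ large and then $\epsilon$ small. By Lemma A.1 there is $\alpha>0$ such that, for all $(\rho,h)$ and $1\le n\le K$,

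$$\operatorname{Im}c_n\ge\alpha,\qquad\operatorname{Re}c_n<0\ \text{ if }\rho_n=0,\qquad\operatorname{Re}c_n>0\ \text{ if }\rho_n=\bar\rho.\tag{8}$$

**Step 2: one matrix per frequency.** For $1\le n\le K$ put $v_n=-in[X]_n$ and
$$\Theta_n=\frac{v_nv_n^*}{n\operatorname{Im}c_n}+I-\frac{f_nf_n^*}{\|f_n\|^2}.$$
Since $f_n^*v_n=-inc_n\ne0$, this Hermitian matrix is well defined and positive definite. It is continuous and uniformly bounded in $(\rho,h)$. Moreover

$$\operatorname{Re}c_n=0\quad\Longrightarrow\quad\Theta_nf_n=v_n.\tag{9}$$

Let $M>2K$ be an integer. Define $\Theta_n$ for all integers $n$ by requiring that $\Theta_{-n}=\overline{\Theta_n}$, that $\Theta_{n+M}=\Theta_n$, and that $\Theta_n=I/M$ unless $n\equiv\pm1,\dots,\pm K\pmod M$.

The frequencies with $|n|>K$ that lie in these exceptional classes have the form $n=\pm j+lM$ with $1\le j\le K$ and $l\ne0$. For them $|n|\ge|l|M/2$. Hence, uniformly in $(\rho,h)$,

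$$\sum_{|n|>K}\frac{\|\Theta_n\|^2}{n^2}=O(M^{-2}).\tag{10}$$

**Step 3: a fixed point.** Define a map $(\rho,h)\mapsto(\tilde\rho,\tilde h)$ by
$$\tilde\rho_n=\min\{\bar\rho,\max\{0,\rho_n-\operatorname{Re}c_n\}\},\qquad\tilde h(t)=\sum_{|n|>K}\frac in\,\Theta_nf_n\,e^{int}.$$
The function $\tilde h$ is real. The $L^2$ norm of $\mathbf F(X)$ is uniformly bounded, so (10) and the Cauchy–Schwarz inequality give $\|\tilde h\|_\infty=O(1/M)$.

For large $M$ the map therefore sends the closed convex set $[0,\bar\rho]^K\times\mathcal H$ into itself. It is continuous for the supremum norm. The derivatives of the functions $\tilde h$ are bounded in $L^2$, so its image is relatively compact by the Arzelà–Ascoli theorem. Schauder's theorem gives a fixed point.

At the fixed point, $\operatorname{Re}c_n>0$ would force $\rho_n=0$, and $\operatorname{Re}c_n<0$ would force $\rho_n=\bar\rho$. Both contradict (8), so $\operatorname{Re}c_n=0$. Combining (9), $f_0=0$ and $h=\tilde h$, we obtain

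$$in[X]_n=-\Theta_nf_n\qquad\text{for every integer }n.\tag{11}$$

**Step 4: the kernel.** Take $N=BM$ examples, arranged in $M$ blocks of size $B$. For $0\le j,l<M$ put
$$\Xi_j(t)=X\Big(t+\frac{2\pi j}M\Big),\qquad\Theta^{jl}=\frac1M\sum_{n=0}^{M-1}\Theta_n\,e^{2\pi in(j-l)/M}.$$
The block circulant matrix $\Theta=(\Theta^{jl})$ is real. It is unitarily equivalent to the block diagonal matrix with blocks $\Theta_0,\dots,\Theta_{M-1}$, so it is symmetric positive definite. Extend it by the identity on the orthogonal complement of $T^N$.

The $n$-th Fourier coefficient of $\sum_l\Theta^{jl}\mathbf F(\Xi_l)$ is $e^{2\pi inj/M}\Theta_nf_n$. By (11),
$$\dot\Xi_j=-\sum_l\Theta^{jl}\,\mathbf F(\Xi_l)$$
in the sense of distributions. The right side is continuous, so $\Xi$ is a classical periodic solution of (2). It is not constant, because $c_1\ne0$. ∎

### A.3 Proof of Theorem 2.4(ii)

The argument applies to any non-constant periodic solution of (2). The linear network $x=x^\star+\Theta^{1/2}\theta$ has kernel $\Theta$. Only the component of $\theta$ in $T^N$ affects the residual. We leave the other component alone and write $\theta\in T^N$.

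The cycle corresponds to a smooth embedded circle $\mathcal O$ in parameter space. Put
$$\nu(\theta)=\mathbf F(\Theta^{1/2}\theta),\qquad E(\theta)=\tfrac12\operatorname{dist}(\theta,\mathcal O)^2 .$$
Near $\mathcal O$, the function $E$ is smooth, $\|\nabla E\|^2=2E$, and $\|\nu\|\ge c>0$. The field $-\Theta^{1/2}\nu$ is tangent to $\mathcal O$ and locally Lipschitz, so $-\nabla E^\top\Theta^{1/2}\nu\le CE$ near $\mathcal O$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define a new network by
$$\xi(\theta)=\Theta^{1/2}\theta+\Lambda\,\chi(E/r^2)\,E\,\nu .$$
Its Jacobian differs from $\Theta^{1/2}$ by $O(\Lambda r)$ everywhere. Where $E<r^2$, the flow (1) reads
$$\dot\theta=-\Theta^{1/2}\nu-\Lambda\|\nu\|^2\nabla E+O_\Lambda(E).$$
Therefore
$$\dot E\le(C-2\Lambda c^2)E+O_\Lambda(E^{3/2}).$$

Fix $\Lambda>C/c^2$, and then take $r$ so small that the network is $(\delta,\infty)$-lazy. The circle $\mathcal O$ attracts a neighborhood of itself. On $\mathcal O$ the residual and the dynamics are unchanged. ∎

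### A.4 Proof of Proposition 2.5

Let $k=\dim T$. For any matrix $Z$ on $T$, the average of $\gamma Z\gamma^\top$ over $\Gamma$ commutes with $\Gamma$, so it equals $(\operatorname{tr}Z/k)I$. Written entrywise, this is Schur's orthogonality relation, which gives

$$\frac k{|\Gamma|}\sum_{\gamma\in\Gamma}\operatorname{tr}(Z\gamma^\top)\,\gamma=Z.\tag{12}$$

Write the given kernel on $T^N$ as $\Theta'+\epsilon I$, with $\epsilon>0$ and $\Theta'\succeq0$ having blocks $\Theta'_{bb'}$. Index the new examples by pairs $(b,\gamma)$, and give $(b,\gamma)$ the field $\gamma F_b\gamma^{-1}$. Define
$$G=G'+\epsilon I,\qquad G'_{(b,\gamma),(b',\gamma')}=\frac k{|\Gamma|}\operatorname{tr}\big(\gamma\,\Theta'_{bb'}\,\gamma'^\top\big).$$

The matrix $G'$ is symmetric. Its quadratic form at $w$ is $\frac k{|\Gamma|}\operatorname{tr}(W\Theta'W^\top)\ge0$, where $W$ is the block row with blocks $\sum_\gamma w_{b,\gamma}\gamma$. So $G\succ0$.

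On the subspace where $\xi_{b,\gamma}=\gamma\xi_b$, relation (12) gives
$$\sum_{b',\gamma'}G_{(b,\gamma),(b',\gamma')}\,\gamma'F_{b'}(\xi_{b'})=\gamma\sum_{b'}\Theta_{bb'}F_{b'}(\xi_{b'}).$$
This subspace is therefore invariant and carries the given flow.

It remains to realize a multiple of $G$. Consider a bias-free tanh perceptron of depth $L$ whose inputs have normalized Gram matrix $\Sigma$. By Jacot et al. (2018, Theorem 1), its limiting kernel is $G_L(\Sigma)\otimes I$, where $G_1=\Sigma_1=\Sigma$ and, with $u\sim\mathcal N(0,\Sigma_l)$,
$$\Sigma_{l+1}=\mathbb E[\tanh(u)\tanh(u)^\top],\qquad G_{l+1}=G_l\odot\mathbb E[\tanh'(u)\tanh'(u)^\top]+\Sigma_{l+1}.$$

By induction, $G_L$ is continuous and $G_L(\tau\Sigma)=L\tau\Sigma+O(\tau^2)$, uniformly for bounded $\Sigma$. Take a closed ball of positive definite matrices centered at $G$. For small $\tau>0$ the map
$$\Sigma\mapsto G+\Sigma-G_L(\tau\Sigma)/(L\tau)$$
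sends this ball into itself. Brouwer's theorem gives $\Sigma\succ0$ with $G_L(\tau\Sigma)=L\tau G$. Choose inputs with Gram matrix $\tau\Sigma$. The factor $L\tau$ only rescales time. ∎

### A.5 Proof of Proposition 2.6

Suppose that $\mathcal F$ is conservative. Along a non-degenerate solution, the function $W$ of Appendix A.1 satisfies
$$\dot W=-\mathbf F^\top JJ^\top\mathbf F\le-c\|\mathbf F\|^2\le-c'W,$$
so $\xi\to0$.

Otherwise some $F\in\mathcal F$ has non-zero circulation around a smooth $2\pi$-periodic curve $\omega$. Put
$$\Xi(s)=\big(\omega(s+2\pi j/N)\big)_{j=1}^N,\qquad\nu(s)=\mathbf F(\Xi(s)).$$
The quantity $\frac{2\pi}N\nu^\top\Xi'$ is a Riemann sum for the circulation. So for large $N$ it is non-zero for every $s$. In particular $\nu$ and $\Xi$ never vanish.

Let $\Pi_s$ be the orthogonal projection of $T^N$ onto $\nu(s)^\perp$. Consider the network with parameters $(s,v)\in\mathbb R\times T^N$ and residual
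$$\xi(s,v)=\Xi(s)+\Pi_sv+\tfrac12\Lambda\|v\|^2\nu(s).$$
Training gives
$$\dot v=-\Pi_s\big(\mathbf F(\xi)-\nu\big)-\Lambda\big(\nu^\top\mathbf F(\xi)\big)v .$$
Thus $v^\top\dot v\le(C-\Lambda\|\nu\|^2)\|v\|^2+O_\Lambda(\|v\|^3)$, with $C$ independent of $\Lambda$. For large $\Lambda$, every sufficiently thin tube $\|v\|\le r$ is invariant.

At $v=0$ the Jacobian $[\,\Xi'\ \ \Pi_s\,]$ is onto, because $\nu^\top\Xi'\ne0$. By periodicity in $s$, all solutions in a thin tube exist for all time and are non-degenerate. Their residuals stay away from $0$. ∎

### A.6 Proof of Theorem 2.7

We use the Kantorovich inequality in its angular form. If $Z\succ0$ has condition number at most $\kappa$, then the angle between $e$ and $Ze$ is at most
$$\varphi(\kappa)=\arcsin\frac{\kappa-1}{\kappa+1}.$$
Equality holds for $Z=\operatorname{diag}(1,\kappa)$ and $e=(\sqrt\kappa,1)$. We have $\varphi(\kappa)<\pi/4$ exactly when $\kappa<3+2\sqrt2$. The same constant governs the positivity of symmetrized matrix products (Strang, 1962).

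**Part (i).** Let $\bar H$ be the average Hessian on the segment from $y^\star$ to $y$. Then $\xi=\Pi\bar He$ and $F=Se$. Hence $\|F\|\ge\|\xi\|/(\kappa\mu)^2$. The product $SQ$ of two positive definite operators has positive eigenvalues. So $\mathcal F$ is regular.

The operators $\Pi\bar H|_T$ and $S$ have condition number at most $\kappa$, so the angle between $\xi$ and $F$ is at most $2\varphi(\kappa)$. If $\kappa<3+2\sqrt2$, this gives
$$\xi^\top F\ge\frac{\cos2\varphi(\kappa)}{(\kappa\mu)^2}\|\xi\|^2$$
with a positive constant. Hence $\mathcal F$ is star-monotone.

**Part (ii).** We first describe how to change a Hessian locally. Suppose that $\phi$ has constant Hessian $H_0$ on the ball of radius $r$ about $p$, and that $H_0$ and $H_1$ have their eigenvalues in $(1,\kappa)$. Let $\chi$ increase smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. With $w=u-p$, add to $\phi$ the function
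$$\tfrac12\,\chi\big(\beta\log(r/\|w\|)\big)\;w^\top(H_1-H_0)w .$$
It is smooth and supported in the ball. In the ball, the new Hessian is a convex combination of $H_0$ and $H_1$ plus $O(\beta)$. So for small $\beta>0$ its eigenvalues remain in $(1,\kappa)$. Near $p$ it equals $H_1$, and the gradient at $p$ is unchanged.

Choose $\kappa'\in(3+2\sqrt2,\kappa)$ and a unit vector $e_0\in\mathbb R^2$. By the equality case above, there are $H_1,H_2$ with eigenvalues in $(1,\kappa)$ such that $H_1e_0$ and $H_2^{-1}e_0$ lie on opposite sides of $e_0$, each at angle $\varphi(\kappa')\in(\pi/4,\pi/2)$. Then

$$(H_1e_0)^\top H_2^{-1}e_0<0.\tag{13}$$

Let $\Gamma$ be the group of eight signed permutations of $\mathbb R^2$. Only scalars commute with it. Start from $\phi(u)=\frac c2\|u\|^2$ with $1<c<\kappa$, and take a point $p^\star$ with eight distinct images under $\Gamma$. Make the following changes.

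1. In a small ball about $p^\star$, change the Hessian so that it equals $H_1$ near $p^\star$.
2. Take $p=p^\star+\tau e_0$, with $\tau>0$, inside a ball about $p^\star$ on which the Hessian is $H_1$. In a smaller ball about $p$ that omits $p^\star$, change the Hessian so that it equals $H_2$ near $p$.
3. Copy both changes by $\Gamma$.

The resulting $\phi$ is $\Gamma$-invariant, with $\nabla\phi(p)-\nabla\phi(p^\star)=\tau H_1e_0$ and $\nabla^2\phi(p)=H_2$.

Let $\psi$ be smooth, compactly supported and $\Gamma$-invariant, with $\nabla\psi(p^\star)$ non-zero and not an eigenvector of $H_1$. Let $\omega$ be smooth and compactly supported, with $\omega(v)=v$ near $0$. Define the node by
$$f(u,v)=\phi(u)+\tfrac c2v^2+\epsilon'\psi(u)\,\omega(v),\qquad\text{subject to }v=0 .$$

For small $\epsilon'>0$ the Hessian bounds hold everywhere. At feasible points the Hessian is within $O(\epsilon')$ of $\operatorname{diag}(\nabla^2\phi,c)$, so $\|\widehat g-g\|=O(\epsilon')\|g\|$ uniformly. Taking a Schur complement gives
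$$Q^{-1}=\nabla^2\phi,\qquad S^{-1}=\nabla^2\phi-\frac{\epsilon'^2}{c}\nabla\psi\nabla\psi^\top .$$

The family is symmetric by construction. At the target $p^\star$ the operators $S$ and $Q$ do not commute. So $DF(0)=SQ$ is not a symmetric matrix, and the family is not conservative. For the target $p^\star$ and the output $p$,
$$\xi^\top F=\tau^2(H_1e_0)^\top H_2^{-1}e_0+O(\epsilon'^2),$$
which is negative for small $\epsilon'$ by (13). So the family is active. ∎

### A.7 Proof of Proposition 2.8

It suffices to show that $\xi^\top SQ\xi>0$ for $\xi\ne0$ at each target. Then $\frac12\xi^\top\Theta^{-1}\xi$ decreases exponentially near $0$.

Put $e=Q\xi\in T$ and $\Pi^\perp=I-\Pi$. Then

$$\xi^\top SQ\xi=(\Pi He)^\top(\Pi H^{-1}e)=\|e\|^2-(\Pi^\perp He)^\top(\Pi^\perp H^{-1}e).\tag{14}$$

The right side is unchanged when $H$ is scaled. So we may assume that the eigenvalues of $H$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, where $\kappa=\operatorname{cond}H$. Those of $H+H^{-1}$ then lie in $[2,2+s]$, where
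$$s=\kappa^{1/2}+\kappa^{-1/2}-2 .$$

Using $a^\top b\le\frac14\|a+b\|^2$ and $\Pi^\perp e=0$, we get
$$(\Pi^\perp He)^\top(\Pi^\perp H^{-1}e)\le\tfrac14\big\|\Pi^\perp\big(H+H^{-1}-(2+\tfrac s2)I\big)e\big\|^2\le\frac{s^2}{16}\|e\|^2 .$$
Thus (14) is positive when $s<4$. This is the condition $\kappa<(3+2\sqrt2)^2=17+12\sqrt2$. ∎

### A.8 Proof of Theorem 3.1

Here $T$ is the space of matrices with zero row and column sums, and $H^{-1}$ is entrywise multiplication by $P$. By Sinkhorn's scaling theorem, $P\mapsto\Pi\log P$ is a bijection from the positive doubly stochastic matrices onto $T$. Its derivative $Q^{-1}$ is invertible, so it is a diffeomorphism.

**Regularity.** The operator $DF(0)=SQ$ has positive eigenvalues. Also
$$\langle F,P-P^\star\rangle=\sum_{ij}P_{ij}(P_{ij}-P^\star_{ij})^2 .$$
The right side is continuous on the compact set of all doubly stochastic matrices. If it vanishes, then $P\le P^\star$ entrywise, and so $P=P^\star$. Hence $\|F\|$ is bounded below by a positive constant outside every neighborhood of the target.

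**Symmetry.** The group $S_n\times S_n$ acts on $T$ as the tensor product of two standard representations, so only scalars commute with it. Any set of targets that is closed under row and column permutations therefore gives a symmetric family.

**Part (i).** Let the only target be the uniform plan $U$, so that $\xi=\Pi\log P$. By Theorem 2.4 and Proposition 2.5, it suffices to show that its field is active and is not a gradient.

Restrict to circulant plans with first row $p$. On circulant matrices, $\Pi$ subtracts the mean entry. So
$$\langle F,d\xi\rangle=\frac n2\,d\|p\|^2-\Big(\|p\|^2-\frac1n\Big)\,d\sum_i\log p_i .$$
The exterior derivative of this form is $-d\|p\|^2\wedge d\sum_i\log p_i$. It is non-zero on the simplex wherever the vectors $\mathbf 1$, $p$ and $(1/p_i)_i$ are linearly independent. This happens whenever $p$ has three distinct entries. Hence $F$ is not a gradient.

Next let $Z$ be a positive doubly stochastic matrix of size $n-1$, and put
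$$P^0=\frac1{n-1}\begin{pmatrix}0&\mathbf 1^\top\\ \mathbf 1&(n-2)Z\end{pmatrix},\qquad P^\tau=(1-\tau)P^0+\tau U .$$
At $P^0$, the $(1,1)$ entry of $\widehat g$ is zero. Its first row and first column each sum to $\frac1{n(n-1)}$, and all its entries sum to $\|P^0\|_F^2-1$. Therefore
$$F_{11}(P^0)=-\frac2{n^2(n-1)}+\frac{\|P^0\|_F^2-1}{n^2}=\frac1{n^2}\left(\frac{(n-2)^2}{(n-1)^2}\|Z\|_F^2-1\right).$$

For $n\ge4$ we have $(n-2)^2>n-1$, so this is positive when $Z$ is close to the identity. Fix such a $Z$. As $\tau\to0$, only the $(1,1)$ entry of $\log P^\tau$ is unbounded, and
$$\langle\xi,F\rangle=\langle\log P^\tau,F\rangle=F_{11}(P^\tau)\log\tau+O(1)\to-\infty .$$
So the field is active.

**Part (ii).** The condition number of $H$ at $P^\star$ is the ratio of the largest entry of $P^\star$ to the smallest. The claim is Proposition 2.8.

**Part (iii).** Let $P^\star$ be the circulant plan with first row proportional to $(\sqrt\kappa,1,1/\sqrt\kappa,1)$. Let $e\in T$ be the circulant matrix with first row $(1,-1,1,-1)$.

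Scale $H$ as in Appendix A.7. Then $He$ and $H^{-1}e$ are circulant, each with mean entry $s/4$. So for $q=Q^{-1}e$, identity (14) gives
$$q^\top DF(0)q=16-s^2<0 .$$
The matrix $qq^\top DF(0)$ has this number as an eigenvalue. Hence, for $\Theta=qq^\top+\epsilon I$ with small $\epsilon>0$, the linearization of (2) at $0$ has an eigenvalue with positive real part.

By Proposition 2.5, the same is true for the kernel flow of a tanh perceptron on $|S_4\times S_4|=576$ examples, whose targets are the row and column permutations of $P^\star$. The field is smooth and bounded, so the time-one map of this flow is a diffeomorphism.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose forward orbits stay in a small neighborhood of $0$ lie on a $C^1$ submanifold of positive codimension. The points whose orbits converge to $0$ lie in a countable union of preimages of this submanifold, which is a null set. Finally, the loss tends to zero only if $\xi\to0$. ∎
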